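# The Number of Runs of Iterative Dynamic Programming on Random Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Dynamic Programming (IDP), introduced by Silaghi and Berinde, finds the segment of an observation sequence that matches a Hidden Markov Model with the least average cost. It repeats a Viterbi run, starting from an initial value that is left free. We determine the number of runs when the model is fixed, with finite emission costs on a finite alphabet, and the $N$ observations are independent and identically distributed. Let $\mu$ be the least possible long-run cost per observation and $\gamma$ the typical optimal one, and suppose $\mu<\gamma$. From a fixed initial value in $(\mu,\gamma)$, IDP makes $\log^*N+O(1)$ runs with high probability. From a fixed initial value at least $\gamma$ it makes $(1+o(1))\log_4N$ runs, provided that a cheapest component of the model is nondegenerate. If the cheapest component is also unique and aperiodic, the count is asymptotically normal, with centre $\log_4N-\frac{7}{8\ln^22}\ln\ln N$ and variance $\frac{\ln\ln N}{4\ln^32}$. These constants depend neither on the model nor on the law of the letters.

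## 1 Introduction

Dynamic Programming (DP) minimizes a cost that adds up along a path. An average cost does not add up. The classical remedy, due to Dinkelbach [6], is to solve a sequence of additive problems, each time subtracting the ratio found in the previous one.

Silaghi and Berinde [15] arrived at such a sequence for Hidden Markov Models (HMM). A *match* is a path through the model together with the segment of the observations that it reads. One Viterbi run finds the best match when each observation outside the segment is charged a constant $\varepsilon$.

**Definition 1 (IDP)** *Choose $\varepsilon_0$. Given $\varepsilon_k$, run DP with the charge $\varepsilon_k$, and let $\varepsilon_{k+1}$ be the average cost of the match returned. We write $K_N$ for the first $k$ at which $\varepsilon_k$ is the least average cost of a match.*

The program of [15] stops when a match is repeated, which takes at most two runs more than $K_N$. Its authors bound the count by about $N$ and report that it is much smaller in practice. The later report [14] relates the method to fractional programming, and its experiments needed at most three runs.

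The theory of Dinkelbach's method gives worst-case guarantees. For bounded integer costs, the bounds of Radzik [12] and of Matsui, Saruwatari and Shigeno [10] give $K_N=O(\log N)$. Dadush, Koh, Natura and Végh [4] improved the strongly polynomial bounds with a look-ahead variant. Wang, Chen and Xia [16] found minimax error rates for the underlying root-finding problem. These results do not give the count on a typical input, or its dependence on $\varepsilon_0$. We ask for both when the observations are pure noise.

For example, take a single state with a loop, and let the observations cost 0 or 1 according to a fair coin. Started from $\varepsilon_0=1$, IDP first takes the whole sequence, whose average is within about $N^{-1/2}$ of $1/2$. With the charge $1/2-\delta$, the best segment turns out to have an average close to $1/2-2\delta$. Thus $\delta$ only doubles, and about $\log_2\sqrt N=\log_4N$ runs are needed. Started from $\varepsilon_0=1/4$, IDP selects a segment of length $O(\log N)$ at once. The fraction $\eta$ of ones then falls roughly as $\eta\mapsto e^{-c/\eta}$.

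We prove that this picture holds for a fixed HMM of arbitrary topology, with independent, identically distributed letters from a finite alphabet. The constants $\mu,\gamma$ and the hypotheses (H1), (H2) are defined in Section 2.

- If $\mu<\varepsilon_0<\gamma$, then $K_N=\log^*N+O(1)$ with high probability. If $\mu<\gamma$, the choice $\varepsilon_0=\mu+(\ln N)^{-1/2}$ gives $K_N=O(1)$ with high probability (Theorem 6).
- If $\varepsilon_0\ge\gamma$ and the nondegeneracy hypothesis (H1) holds, then $K_N=\log_4N+O((\ln N)^{5/6})$ with high probability (Theorem 9).
- If in addition the cheapest component is unique and aperiodic, which is (H2), then $K_N$ satisfies a central limit theorem with universal constants (Theorem 14).

For one fixed charge, the best segment is a well-studied object. Dembo and Karlin [5] described its length and composition by exponential tilting. Arratia and Waterman [1] proved a transition between linear and logarithmic scores in sequence alignment, and $\gamma$ is the analogous point here. Long runs with a few interruptions were studied in [7], and Gaussian limits for almost additive functionals in [2, 11]. We use ideas from all of these. The additional difficulty is that IDP chooses each charge from the same data to which it is then applied. We know of no earlier limit law for its number of runs.

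## 2 Notations

The observations $X=x_1\dots x_N$ are independent letters with a common law, which gives positive probability to each letter of a finite alphabet.

The model has states $q_1,\dots,q_L$ and an entry state $q_0$, whose only arc leads to $q_1$. Its arcs are the transitions of positive probability. We assume that every state lies on a walk from $q_0$ to $q_L$, and that there is a cycle. Traversing an arc $e$ reads a letter $x$ at a finite cost $\operatorname{cost}(e,x)$. In [15] this is minus the logarithm of the transition and emission probabilities.

A match $\pi$ is a walk from $q_0$ to $q_L$ that reads consecutive letters of $X$. Its number of arcs is $|\pi|$. The run with charge $\varepsilon$ returns a match of largest *gain* $\varepsilon|\pi|-\operatorname{cost}(\pi)$, with ties broken by any fixed rule. We write $F(\varepsilon)$ for its gain, $\ell(\varepsilon)$ for its length and $T(\varepsilon)$ for its average cost. The least average cost of a match is $w$. For $u\ge v\ge w$ put
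$$\nu(u,v)=\min\{k\ge0:\ T^k(u)\le v\}.$$
Thus $K_N=\nu(\varepsilon_0,w)$ when $\varepsilon_0\ge w$.

A *component* is a strongly connected component that contains a cycle. For a state $q$ of a component $\Gamma$, let $W^q(s,t)$ be the least cost of a walk in $\Gamma$ that starts at $q$ and reads $x_{s+1}\dots x_t$. We define
$$\gamma_\Gamma=\lim_{n}\tfrac1n\,\mathbb E\,W^q(0,n),\qquad S^q(s,t)=\gamma_\Gamma\,(t-s)-W^q(s,t).$$
Let $\mu_\Gamma$ be the least mean weight of a cycle of $\Gamma$ for the weights $\min_x\operatorname{cost}(e,x)$. Put $\gamma=\min\gamma_\Gamma$ and $\mu=\min\mu_\Gamma$. A component is *cheapest* if $\gamma_\Gamma=\gamma$. The two hypotheses are:

**(H1)** Some cheapest component has $\mu_\Gamma<\gamma_\Gamma$.

**(H2)** There is only one cheapest component, and it is aperiodic.

In a left-to-right model the components are single loops. There (H1) says that a loop of least expected cost has a cost that depends on the letter, and (H2) says that this loop is unique.

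We write $\Lambda=\ln N$, and $\log^*N$ is the number of applications of $\ln$ that bring $N$ to at most 1. The positive constants $c,C$ may change from line to line. They depend only on the model, the law of the letters and a fixed initial value. "With high probability" (whp) means with probability tending to 1 as $N\to\infty$.

## 3 IDP as a Newton Iteration

The function $F$ is convex and increasing, $F(w)=0$, and $\ell(\varepsilon)$ is a subgradient at $\varepsilon$. Moreover
$$T(\varepsilon)=\varepsilon-F(\varepsilon)/\ell(\varepsilon)\ge w. \tag{1}$$
So the sequence $\varepsilon_k$ decreases strictly as long as it exceeds $w$. Part (c) below is Radzik's argument [12].

**Proposition 2** *(a) $T$ is nondecreasing on $[w,\infty)$.*

*(b) If $u\ge v\ge z\ge w$, then $0\le\nu(u,v)+\nu(v,z)-\nu(u,z)\le1$.*

*(c) If $u\ge v>w$, then $\nu(u,v)\le1+\log_4\dfrac{F(u)\ell(u)}{F(v)\ell(v)}$.*

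**Proof.** (a) Let $w\le u<v$ and suppose $T(v)<T(u)$. Since $\ell(v)\ge\ell(u)$ and $T(u)\le u$, we get $\ell(v)(u-T(v))>\ell(u)(u-T(u))=F(u)$. The left side is the gain of a match at the charge $u$, a contradiction.

(b) If $k=\nu(u,v)\ge1$, then $T^k(u)\le v<T^{k-1}(u)$. By (a), the orbit of $v$ is interlaced with that of $u$, which gives the claim.

(c) Let $u'=T(u)$. Convexity and (1) give $F(u)\ge F(u')+\ell(u')F(u)/\ell(u)$. Hence $F(u')/F(u)+\ell(u')/\ell(u)\le1$, and each step divides $F\ell$ by at least 4. Finally, $F\ell$ is nondecreasing on $[w,\infty)$. □

By (b), we may cut the range of charges at a bounded number of deterministic points and count the steps in each part separately, with an error $O(1)$.

**Lemma 3** *Let $\Gamma$ be a component of period $p$, and let $q\in\Gamma$.*

*(a) If $q'$ lies in the cyclic class reached from $q$ in $s-r$ steps, then*
$$|W^q(r,t)-W^q(r,s)-W^{q'}(s,t)|\le C\qquad(r\le s\le t).$$
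*In particular, $q'=q$ is allowed when $p$ divides $s-r$.*

*(b) The limit $\gamma_\Gamma$ exists and does not depend on $q$, and $|\mathbb E\,S^q(s,t)|\le C$.*

*(c) $\mathbb P\big(\max_{0\le s\le t\le n}|S^q(s,t)|>y\sqrt n\big)\le Ce^{-cy^2}$ for all $y>0$.*

**Proof.** There is an $n_0$ such that any two states of one cyclic class are joined by a walk of exactly $n_0$ arcs. Changing the first $n_0$ arcs of a walk shows that $|W^{q'}(s,t)-W^{q''}(s,t)|\le C$ for two such states. Splitting a walk at time $s$ now gives (a).

The means $\mathbb E\,W^q(0,n)$, with $p\mid n$, are therefore additive up to a constant. So they are within a constant of a linear function of $n$. By (a) with $s-r=1$, the slope is the same for all $q\in\Gamma$. This is (b).

Changing one letter changes $S^q$ by at most $C$. By (a) and (b), $S^q(0,t)$ is within $C$ of the martingale $\mathbb E[S^q(0,n)\mid x_1,\dots,x_t]$. Also $S^q(s,t)$ is within $C$ of $S^{q'}(0,t)-S^{q'}(0,s)$ for a suitable $q'$. The maximal form of Azuma's inequality gives (c). □

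A union bound shows that whp
$$|S^q(s,t)|\le C\sqrt{\Lambda(t-s)}\quad\text{for all }q\text{ and }0\le s\le t\le N. \tag{2}$$

A match consists of at most $L$ pieces inside components and at most $L$ other arcs. Suppose that the $i$-th piece starts at a state $q^i\in\Gamma_i$ and occupies the times $[s_i,t_i]$. For bounded $\varepsilon$,
$$\varepsilon|\pi|-\operatorname{cost}(\pi)\le\sum_i\Big(S^{q^i}(s_i,t_i)-(\gamma_{\Gamma_i}-\varepsilon)(t_i-s_i)\Big)+C. \tag{3}$$
Conversely, a walk in a component can be turned into a match by changing at most $L$ arcs at each end. So, for $q$ in a cheapest component,
$$F(\varepsilon)\ge S^q(s,t)-(\gamma-\varepsilon)(t-s)-C\qquad(0\le s\le t\le N). \tag{4}$$

## 4 Starting Below $\gamma$

In this section we assume only that $\mu<\gamma$. No cycle has mean weight below $\mu$, so there is a function $\varphi$ on the states with
$$r(e,x):=\operatorname{cost}(e,x)-\mu+\varphi(\text{tail of }e)-\varphi(\text{head of }e)\ge0 .$$
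By shifting $\varphi$ on the strongly connected components, we may make $r>0$ on every arc that lies in no component.

A step with $r>0$ is a *defect*. For a match with $d$ defects,
$$\operatorname{cost}(\pi)=\mu|\pi|+R(\pi)+\kappa,\qquad cd\le R(\pi)\le Cd,$$
where $R(\pi)$ is the sum of its values $r$ and $\kappa=\varphi(q_L)-\varphi(q_0)$.

A word is *$\Gamma$-clean* if a walk in $\Gamma$ reads it without defects. Let $P^\Gamma_n$ be the probability that $x_1\dots x_n$ is $\Gamma$-clean. This sequence is submultiplicative, so $P_n^\Gamma\ge e^{-\beta_\Gamma n}$, where $\beta_\Gamma=\lim-\frac1n\ln P_n^\Gamma\in[0,\infty]$.

Put $\beta=\min\beta_\Gamma$. It is finite, because a cycle of mean weight $\mu$ can be followed without defects. It is positive, because $\beta_\Gamma=0$ would make every word $\Gamma$-clean and force $\gamma_\Gamma\le\mu$. The clean words form a regular language, so $P_n^\Gamma$ satisfies a linear recurrence. Hence
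$$P^\Gamma_n\le C(n+1)^Ce^{-\beta n}\quad\text{for every }\Gamma. \tag{5}$$

Let $g(y)=y\ln(e+\Lambda/y)$ and $g(0)=0$. This function is increasing, and $g(1)\ge\ln\Lambda$. The next lemma says that $d$ defects lengthen the longest match by an amount of order $g(d)$.

**Lemma 4** *There is a constant $c_0>0$ such that whp:*

*(a) every match with $d$ defects has length at most $\Lambda/\beta+Cg(d+1)$;*

*(b) for each integer $0\le j\le c_0\Lambda$, some match has at most $C(j+1)$ defects and length at least $\Lambda/\beta+cg(j)-C\ln\Lambda$.*

**Proof.** (a) Put $D=d+1$. We sum over the positions of the defects, and apply (5) and the inequality of the means to the $D$ pieces between them. A given segment of length $n$ can be read with $d$ defects with probability at most
$$\exp\Big(-\beta n+CD\ln\frac{e(n+1)}D\Big).$$
Whp no segment realizes a pair $(n,d)$ for which this bound is below $1/(N\Lambda(n+1)^3)$. Since $\ln(n+1)\le D\ln(e(n+1)/D)$, every match then satisfies
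$$\beta n\le\Lambda+\ln\Lambda+CD\ln\frac{e(n+1)}D .$$
The last term is at most $\beta n/2+CD$, so $n+1\le C(\Lambda+D)$. Substituting this in the logarithm gives (a).

(b) Take $\Gamma$ with $\beta_\Gamma=\beta$. Let $p$ be its period and $\Gamma_0$ one of its cyclic classes. Call a word *anchored* if its length is a multiple of $p$ and a walk starting in $\Gamma_0$ reads it without defects. Every walk in $\Gamma$ visits $\Gamma_0$ within $p$ steps. So a random word of length $n$, with $p\mid n$, is anchored with probability at least $P^\Gamma_{n+p}/p\ge ce^{-\beta n}$.

Fix a word $v$ that is not $\Gamma$-clean. We take its length to be a multiple of $p$, so large that any two states of $\Gamma_0$ are joined by a walk of $|v|$ arcs. Consider the words
$$u_0\,v\,u_1\,v\cdots v\,u_j,\qquad u_i\text{ anchored},\qquad\textstyle\sum|u_i|=n .$$
Each can be read in $\Gamma$ with at most $j|v|$ defects. Every occurrence of $v$ in such a word meets one of the $j$ displayed copies. Hence there are at most $2|v|j$ occurrences, and the word has at most $4^{|v|j}$ factorizations of this form. The probability that a random word of length $n+j|v|$ has this form is therefore at least
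$$\binom{n/p+j}{j}c^{\,j+1}e^{-\beta n}.$$

Let $n$ be the largest multiple of $p$ with $\beta n\le\Lambda-3\ln\Lambda+\frac j2\ln(\Lambda/j)$, the last term being 0 for $j=0$. If $c_0$ is small, the probability above is at least $c\Lambda^3/N$. There are $cN/\Lambda$ disjoint segments of the required length at distance at least $L$ from the ends of $X$. All of them fail with probability at most $e^{-c\Lambda^2}$. A successful one extends to a match, and a union bound over $j$ finishes the proof. □

**Lemma 5** *There is a constant $\eta_0>0$ for which the following holds on the event of Lemma 4, for large $N$. Let $\pi$ be the match returned at the charge $\mu+\eta$, and let $\eta'=T(\mu+\eta)-\mu$.*

*(a) If $\eta\le\Lambda^{-1/2}$, then $R(\pi)\le C$.*

*(b) If $\Lambda^{-1/2}\le\eta\le\eta_0$, then $|\pi|\ge c\Lambda$, $F(\mu+\eta)\ge c\eta\Lambda$ and $\eta'\le\max\{\Lambda^{-1/2},e^{-c/\eta}\}$.*

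*(c) If $1/\ln\ln\Lambda\le\eta\le\eta_0$, then $\eta'\ge e^{-C/\eta}$.*

**Proof.** The match $\pi$ maximizes $\eta|\pi|-R(\pi)$, and $\eta'=(R(\pi)+\kappa)/|\pi|$. For $\eta\le0$, comparison with a shortest match gives $R(\pi)\le C$.

Let $0<\eta\le\eta_0$, and let $\pi$ have $D-1$ defects. We bound its length by Lemma 4(a) and compare it with the $j$-th match of Lemma 4(b). The terms $\eta\Lambda/\beta$ cancel, and for some constants $c_1,C_1$ we obtain
$$c_1D+c_1\eta\,g(j)\le C_1\big(\eta\,g(D)+j+1\big). \tag{6}$$

Take $j=0$. Then either $D\le C$ or $\eta\ln(e+\Lambda/D)\ge c$. For small $\eta_0$ this gives
$$D\le C+\Lambda e^{-c/\eta},$$
which proves (a). The same comparison gives $\eta|\pi|-R(\pi)\ge\eta\Lambda/(2\beta)$ when $\eta\ge\Lambda^{-1/2}$. Together with the bound on $D$, this proves (b).

For (c), take $j=\lceil\Lambda e^{-C_2/\eta}\rceil$ with $C_2=6C_1/c_1$. For small $\eta_0$ we have $j\le c_0\Lambda$ and $c_1\eta g(j)\ge3C_1j$. So (6) gives $g(D)\ge j$. Since $D\le\Lambda$, we have $g(D)\le C\sqrt{D\Lambda}$, and therefore $D\ge c\Lambda e^{-2C_2/\eta}\ge\sqrt\Lambda$. Thus $R(\pi)+\kappa\ge cD$, while $|\pi|\le C\Lambda$ by Lemma 4(a). □

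**Theorem 6** *Assume $\mu<\gamma$.*

*(a) For $\varepsilon_0=\mu+(\ln N)^{-1/2}$, we have $K_N\le C$ whp.*

*(b) For each fixed $\varepsilon_0\in(\mu,\gamma)$, we have $|K_N-\log^*N|\le C$ whp.*

**Proof.** (a) By Lemma 5(b), $\varepsilon_0>w$. By Lemma 5(a), every match returned has $R\le C$. As $R$ is a sum of numbers from a fixed finite set of positive reals, it takes a bounded number of values. Among the matches with a given $R$, the run returns a longest one if $\eta>0$ and a shortest one if $\eta<0$. So $T$ takes a bounded number of values on $[w,\varepsilon_0]$, and the sequence $\varepsilon_k$ decreases strictly until it reaches $w$.

(b) We may assume $\mu+\eta_0<\varepsilon_0$. By (2) and (3), a match with nonnegative gain at $\varepsilon_0$ has length at most $C\Lambda$. So $F\ell\le C\Lambda^2$ at $\varepsilon_0$. By Lemma 5(b), $F\ell\ge c\Lambda^2$ at $\mu+\eta_0$. Proposition 2(c) gives $\nu(\varepsilon_0,\mu+\eta_0)\le C$.

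From there on put $y=1/\eta$. Each step replaces $y$ by at least $e^{cy}$ until $\eta\le\Lambda^{-1/2}$, and by at most $e^{Cy}$ as long as $y\le\ln\ln\Lambda$. For small $\eta_0$, it follows that $cy/2$ is at least exponentiated at each step, and $2Cy$ is at most exponentiated. The number of steps needed to reach $\Lambda^{-1/2}$ thus lies between $\log^*(\ln\ln\Lambda)-C$ and $\log^*\Lambda+C$. Part (a) and Proposition 2(b) complete the proof. □

## 5 Starting Above $\gamma$

**Lemma 7** *For each state $q$ of a component $\Gamma$ of period $p$, there is $\sigma_q\ge0$ with the following properties.*

*(a) For $m=p2^j$, the standard deviation of $S^q(0,m)$ is $\sigma_q\sqrt m+O(1)$.*

*(b) If $\mu_\Gamma<\gamma_\Gamma$, then $\sigma_q>0$.*

*(c) Uniformly in $n\ge1$ and $0<\theta\le1$,*
$$\ln\mathbb E\,e^{\theta S^q(0,n)}=n\theta^2\big(\sigma_q^2/2+O(\theta^{1/3})\big)+O(1).$$

**Proof.** (a) Let $s_m$ be the standard deviation. Lemma 3(a) gives $|s_{2m}-\sqrt2s_m|\le C$. Divide by $\sqrt{2m}$ and sum the geometric series.

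(b) Fix a large $m=p2^j$. A word $u$ of length $m$ that follows the best cycle has $S^q\ge(\gamma_\Gamma-\mu_\Gamma)m-C$. By Lemma 3(b), another word $u'$ of length $m$ has $S^q\le C$. Cut a word of length $n=2^im$ into blocks of length $m$. By Lemma 3(a), replacing $u'$ by $u$ in any block raises $S^q(0,n)$ by at least 1. So the conditional expectation of $S^q(0,n)$ given one block has variance at least $c$. After centring, these conditional expectations are orthogonal projections of $S^q(0,n)$ on mutually orthogonal subspaces. Hence $s_n^2\ge cn/m$.

(c) Take $m=p2^j$ of the order of $\theta^{-4/3}$. By Lemma 3,
$$S^q(0,n)=\zeta_1+\dots+\zeta_k+\zeta'+O(k+1),\qquad k=\lfloor n/m\rfloor,$$
where the $\zeta_i$ are independent centred copies of $S^q(0,m)$ and $\zeta'$ comes from the incomplete block. The bounded differences inequality [9] gives $\mathbb Ee^{y\zeta}\le e^{Cmy^2}$ for all real $y$ and for each of these variables. So $\zeta'$ contributes $O(1)$, and
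$$\ln\mathbb Ee^{\theta\zeta_1}=\theta^2s_m^2/2+O(\theta^3m^{3/2}).$$
Relative to $m\theta^2$, the errors per block are of order $m^{-1/2}$, $\theta\sqrt m$ and $1/(m\theta)$. All three are $O(\theta^{1/3})$. □

From now on we assume (H1). The largest $\sigma_q$ over the states of the cheapest components is then positive. Scaling all costs and charges by one factor does not change the runs, so we take this largest value to be 1. Put
$$\lambda(\delta)=\ln(N\delta^2),\qquad\delta(a)=e^{a/2}/\sqrt N,\qquad U(\delta)=\gamma-T(\gamma-\delta).$$
The first two functions are inverse to each other, and $U$ is one step of IDP in the variable $\delta=\gamma-\varepsilon$.

**Proposition 8** *There is a constant $\delta_*\in(0,\gamma-\mu)$ with the following property. If $a=a_N\to\infty$, then whp, uniformly for $\delta(a)\le\delta\le\delta_*$,*
$$F(\gamma-\delta)=\frac{\lambda}{2\delta}\big(1+O(\rho)\big),\qquad\ell(\gamma-\delta)=\frac\lambda{2\delta^2}\big(1+O(\sqrt\rho)\big),\qquad U(\delta)=2\delta\big(1+O(\sqrt\rho)\big),$$
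*where $\lambda=\lambda(\delta)$ and $\rho=\delta^{1/6}+\lambda^{-1/3}$. The three relative errors are at most $1/20$.*

**Proof.** We first fix a small $\delta$ with $\lambda$ large.

*Lower bound.* Let $q$ lie in a cheapest component, with $\sigma_q=1$. Put $\theta=2\delta$, $n=\lfloor(1-C_1\rho)\lambda/(2\delta^2)\rfloor$ and $S=S^q(0,n)$. Let $\mathbb P_\theta$ be the law with density proportional to $e^{\theta S}$. Chernoff's bound and Lemma 7(c), used at $\theta$ and $\theta(1\pm y)$, give
$$\mathbb P_\theta\big(|S-n\theta|>yn\theta\big)\le2\exp\big(-n\theta^2y^2/2+O(n\theta^{7/3}+1)\big)\qquad(0<y<1).$$
This is at most $1/2$ for $y=C_0\rho$, with $C_0$ a large constant. Returning to the original law,
$$\mathbb P\big(S\ge(1-C_0\rho)n\theta\big)\ge\exp\big(-n\theta^2(1/2+O(\rho))\big)\ge e^{-(1-\rho)\lambda}$$
if $C_1$ is large enough. There are at least $e^\lambda/\lambda$ disjoint segments of length $n$. By (4),
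$$F(\gamma-\delta)\ge(1-2C_0\rho)\delta n-C=(1-O(\rho))\lambda/(2\delta),$$
except with probability at most $\exp(-e^{\lambda^{2/3}}/\lambda)$.

*Upper bound.* Let $m=\lceil\delta^{-2}\rceil$. We cut each piece in (3) at its first and last multiples of $m$. This leaves at most $2L$ short pieces, each between two consecutive multiples of $m$, and at most $L$ long pieces whose ends are multiples of $m$. By Lemma 3(c), the short pieces of any match contribute at most $C\sqrt\lambda/\delta$, except with probability $Ce^{-\lambda}$.

Take now $\theta=2\delta(1-C_1\rho)$, with $C_1$ large. By Lemma 7(c), the term $Y$ of (3) belonging to a given long piece of length $n$ satisfies
$$\mathbb Ee^{\theta Y}\le Ce^{-\rho\delta^2n}.$$
This uses $\sigma_q\le1$ in a cheapest component, and the smallness of $\delta$ in the others.

The long pieces are disjoint, and consecutive ones are at most $Cm$ apart. There are at most $e^\lambda+1$ choices for the first starting time, and a bounded number of choices for the gaps and the starting states. Summing over the lengths, the total of $\mathbb Ee^{\theta\sum Y}$ over all configurations is at most $Ce^\lambda\rho^{-L}$. So the long pieces of any match contribute at most $(\lambda+\lambda^{2/3})/\theta$, except with probability $C\lambda^Le^{-\lambda^{2/3}}$.

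*Uniformity.* Apply both bounds at the points with $\lambda=\sqrt j\ge a/2$, $j$ an integer, and $\delta\le3\delta_*$. The sum of the failure probabilities tends to 0. Neighbouring values of $\delta$ have ratio $1+O(1/\lambda)$ and $F$ is monotone, so the first formula holds throughout.

By convexity, $\ell(\gamma-\delta)$ lies between the two difference quotients of $F$ with step $\delta\sqrt\rho$. This gives the second formula, and (1) gives the third. The last assertion follows by decreasing $\delta_*$. □

**Theorem 9** *Assume (H1). For each fixed $\varepsilon_0\ge\gamma$, whp*
$$|K_N-\log_4N|\le C(\ln N)^{5/6}.$$

**Proof.** Let $a\to\infty$ with $a\le\sqrt\Lambda$. We claim that whp
$$\nu\big(\varepsilon_0,\gamma-\delta(a)\big)\le Ca. \tag{7}$$
By Lemma 3(c), (3) and (4), whp $F(\gamma)\le a\sqrt N$ and $F(\varepsilon_0)\ge(\varepsilon_0-\gamma)N-a\sqrt N$. Since $\ell\le N$, equation (1) gives $\varepsilon_1\le\gamma+a/\sqrt N$. Hence $F\ell\le2aN^{3/2}$ at $\varepsilon_1$. By Proposition 8, $F\ell\ge cN^{3/2}e^{-3a/2}$ at $\gamma-\delta(a)$. Now (7) follows from Proposition 2(c).

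Between $\delta(a)$ and $\delta_*$, each step multiplies $\delta$ by $2(1+O(\delta^{1/12}+\lambda^{-1/6}))$, and increases $\lambda$ by at least 1. Along an orbit, the terms $\delta^{1/12}$ have a bounded sum. So, for $\delta(a)\le\delta\le\delta_*$,
$$\nu(\gamma-\delta,\gamma-\delta_*)=\log_2(1/\delta)+O\Big(1+\sum_k\lambda_k^{-1/6}\Big), \tag{8}$$
where the $\lambda_k$ are the values of $\lambda$ visited. For $\delta=\delta(a)$ this is $\log_4N+O(\Lambda^{5/6})$.

Finally $\nu(\gamma-\delta_*,w)\le\log^*N+C$ by Theorem 6. We add the three counts by Proposition 2(b). □

## 6 The Limit Law

We first study the iteration for a two-sided standard Brownian motion $B$. For an interval $I=[s,t]$ put
$$g_\delta(I)=B(t)-B(s)-\delta(t-s).$$
Let $G(\delta)$ be the maximum of $g_\delta$ over the intervals in $[0,N]$, and let $\ell_B(\delta)$ be the length of the longest maximizer. The analogue of $U$ is
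$$V(\delta)=\delta+G(\delta)/\ell_B(\delta).$$
It is nondecreasing, by the proof of Proposition 2(a).

**Lemma 10** *Fix $\delta$ with $\lambda=\lambda(\delta)$ large. For $y>0$,*
$$\mathbb P\big(|2\delta G(\delta)-\lambda|>y\big)\le Ce^{-y}+Ce^{-\lambda/3},\qquad\mathbb P\big(|V(\delta)/\delta-2|>\tfrac1{20}\big)\le Ce^{-c\lambda}.$$
*Let $\chi=\ln\frac{V(\delta)}{2\delta}$ when $|V(\delta)/\delta-2|\le\frac1{20}$, and $\chi=0$ otherwise. Then*
$$\mathbb E\chi=\frac7{4\lambda}+O(\lambda^{-3/2}),\qquad\mathbb E\chi^2=\frac1{2\lambda}+O(\lambda^{-3/2}).$$

**Proof.** By scaling, $H=\delta G$ and $\Theta=\delta^2\ell_B$ are the height and the duration of the largest rise of $B(t)-t$ on $[0,e^\lambda]$. Also $V/\delta=1+H/\Theta$.

We use two standard facts about the excursions of $B(t)-t$ above its running minimum; the second is Williams' decomposition at the maximum [17]. Indexed by the depth of the minimum, the excursions form a Poisson process in which those higher than $h$ have intensity $2/(e^{2h}-1)$. Given the height $h$, the time from the start of the excursion to its top is the passage time from 0 to $h$ of the process conditioned to reach $h$ before returning to 0. Its Laplace transform is
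$$\frac{\sqrt{1+2s}\,\sinh h}{\sinh(h\sqrt{1+2s})},\qquad s>-\tfrac12. \tag{9}$$

The time at which depth $x$ is reached has mean $x$ and variance $x$. Put $x_\pm=e^\lambda\pm e^{2\lambda/3}$. Outside an event of probability $O(e^{-\lambda/3})$, the depth at time $e^\lambda$ lies between $x_-$ and $x_+$, and the highest excursion up to depth $x_+$ occurs before depth $x_-$. So, at this cost in total variation, we may assume that
$$\mathbb P(H\le h)=\exp\big(-2x_+/(e^{2h}-1)\big)$$
and that $\Theta$, given $H=h$, has the transform (9). This proves the first bound.

Given $H=h$, put $\xi=\Theta/h-1$. The logarithm of (9) is
$$\tfrac12\ln(1+2s)-h\big(\sqrt{1+2s}-1\big)+O(e^{-h})$$
for complex $|s|\le1/4$. Hence
$$\mathbb E\xi=-\frac1h+O(h^{-2}),\qquad\mathbb E\xi^2=\frac1h+O(h^{-2}),\qquad\mathbb E\xi^4=O(h^{-2}),$$
and Chernoff's bound gives $\mathbb P(|\xi|>1/50)\le Ce^{-ch}$. This proves the second bound.

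On the event where $\chi$ is not truncated,
$$\chi=\ln\frac{1+\xi/2}{1+\xi}=-\frac\xi2+\frac38\xi^2+O(|\xi|^3).$$
The conditional moments of $\chi$ are therefore $7/(8h)$ and $1/(4h)$, up to $O(h^{-3/2})$. Finally $|2H-\lambda|\le3\ln\lambda$ except with probability $O(\lambda^{-3})$. □

We next show that successive steps use different parts of the path, and so are almost independent. Let $a=a_N$ and $b=b_N$ satisfy
$$a\to\infty,\qquad b/a\to\infty,\qquad b\le e^{\sqrt a}. \tag{10}$$
A probability is *negligible* if it is $O(b^{-k})$ for every $k$. Put $\tau=a^{2/3}$, and cut $[0,N]$ into $Q=\lfloor e^{a/2}\rfloor$ equal *blocks*. An interval $I\subset[0,N]$ is *high for $\delta$* if $2\delta g_\delta(I)\ge\lambda(\delta)-\tau$.

**Lemma 11** *Outside an event of negligible probability, the following hold for all $\delta,\delta'\in[\delta(a),\delta(b)]$.*

*(a) The maximizers of $g_\delta$ are high for $\delta$, and every interval high for $\delta$ lies in one block.*

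*(b) If $\delta'\ge1.9\,\delta$, no block contains both an interval high for $\delta$ and an interval high for $\delta'$.*

**Proof.** Take a grid of $O(b^2)$ values of $\delta$, with mesh $1/b$ in $\lambda$. The function $g_\delta$ decreases in $\delta$. So Lemma 10, used at the grid points with $y=\tau/2$, shows that the maximizers are high for all $\delta$.

An interval high for $\delta$ is high for the grid point below $\delta$, if we replace $\tau$ by $\tau+1$. We make this replacement. It then suffices to treat fixed $\delta,\delta'$, with $r=\delta'/\delta\ge1.8$. Write $\lambda,\lambda'$ for the corresponding values.

Divide time into cells of length $(b\delta')^{-2}$. There are at most $e^{2b}$ of them. Outside an event of probability $e^{-cb^2}$, the oscillation of $B$ on each cell is at most $1/\delta'$, and $g_{\delta'}<0$ on each union of more than $b^4$ consecutive cells. Rounding inwards an interval $J$ that is high for $\delta'$ then gives a union $J^\circ$ of at most $b^4$ cells, with
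$$2\delta'g_{\delta'}(J^\circ)\ge\lambda'-2\tau. \tag{11}$$

There are at most $Cb^6e^{\lambda'}$ candidates for $J^\circ$. Since $\mathbb Ee^{2\delta'g_{\delta'}(J^\circ)}=1$, each satisfies (11) with probability at most $e^{2\tau-\lambda'}$. At most $CQb^8$ candidates come within one cell of a block boundary, and $Qb^8e^{2\tau-a}$ is negligible. This proves (a).

The same count, made for $\delta$, shows that a given block contains an interval high for $\delta$ with probability at most
$$Cb^6e^{2\tau}/Q+e^{-cb^2}. \tag{12}$$

Suppose that (b) fails in some block. Let $I$ and $J$ maximize $g_\delta$ and $g_{\delta'}$ in that block. Then either their interiors are disjoint or $J\subset I$. Indeed, if they overlap and $J$ protrudes from $I$, the protruding part has $g_{\delta'}\ge0$ by the maximality of $J$. It then has $g_\delta>0$, and could be added to $I$.

*Disjoint intervals.* For a fixed candidate $J^\circ$, the event (11) is independent of the increments outside $J^\circ$. By (12), this case has probability at most $Cb^6e^{2\tau}\big(Cb^6e^{2\tau}/Q+e^{-cb^2}\big)$, which is negligible.

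*Nested intervals.* Fix $J^\circ$. Let $Y_-$ and $Y_+$ be the suprema of $g_\delta$ over the intervals adjacent to $J^\circ$ on the left and on the right. They are exponential with rate $2\delta$, and independent of each other and of the increments in $J^\circ$. Put $\alpha=(1-\frac1{2r})^2$ and
$$Z=2\alpha\delta'g_{\delta'}(J^\circ)+\delta\big(Y_-+g_\delta(J^\circ)+Y_+\big).$$
We have $\mathbb Ee^{\delta Y_\pm}=2$, and
$$\tfrac12(2\alpha\delta'+\delta)^2-(2\alpha\delta'^2+\delta^2)=\delta^2\Big(\frac1{8r^2}-\frac1{2r}\Big)<0 .$$
So $\mathbb Ee^Z\le4$.

On the other hand, $1-\alpha\le\min\{0.48,1/r\}$ and $\lambda'=\lambda+2\ln r$. If (11) holds and $I\supset J^\circ$ is high for $\delta$, then
$$Z\ge\alpha(\lambda'-2\tau)+\tfrac12(\lambda-2\tau)\ge\lambda'+\lambda/50-3\tau-1 .$$
Markov's inequality, summed over the candidates, bounds the probability of this case by $Cb^6e^{3\tau-a/50}$. This is negligible. □

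Put
$$\Phi(\lambda)=\frac\lambda{\ln4}-\frac{7}{2\ln^24}\ln\lambda .$$

**Proposition 12** *Assume (10), and let $z=z_N$ satisfy $|z|\le b^{-2}$. Let $\delta_0=\delta(a)$ and $\delta_{k+1}=(1+z)V(\delta_k)$, and let $n$ be the first $k$ with $\delta_k\ge\delta(b)$. Then*
$$\frac{n-\Phi(b)+\Phi(a)}{\sqrt{\ln(b/a)}}\ \Longrightarrow\ \mathcal N\Big(0,\frac2{\ln^34}\Big).$$

**Proof.** The increments of $B$ on the $Q$ blocks are independent paths with a common law $P$. For such a path $y$, let $f_\delta(y)$ be the maximum of $g_\delta$ inside it. For fixed $\delta$ this variable has no atoms. Indeed it is positive, and given the Brownian bridge of the block it increases strictly with the total increment.

Call a block maximizing $f_\delta$ the *winner*, with ties going to the longest maximizing interval. On the event of Lemma 11(a), $V(\delta)$ can be read from the winner. So it suffices to study the chain that takes each step from the winner. We compare it with the *fresh chain*, which does the same but uses a new independent Brownian motion at each step.

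In either chain the winning paths $y_0,\dots,y_{n-1}$ determine $\delta_0,\dots,\delta_n$. Put $u_k=P\{y:f_{\delta_k}(y)>f_{\delta_k}(y_k)\}$. Call the sequence of winners *good* if $n\le b$, all $u_k\le b/Q$, and
$$f_{\delta_k}(y_j)<f_{\delta_k}(y_k)\quad\text{for all }j\ne k .$$

In the fresh chain the sequence is good whp, for the following reasons. By Lemma 10, whp each step multiplies $\delta$ by at least $1.9$, so $n\le b$. Given the past, $u_k$ is the minimum of $Q$ uniform variables, so it exceeds $b/Q$ with probability at most $e^{-b}$. Finally, whp Lemma 11 holds for each of the first $b$ Brownian motions. Then $y_k$ contains an interval high for $\delta_k$, while $y_j$ contains none for $j\ne k$.

With respect to $P^{\otimes n}$, the density of a good sequence in the fresh chain is
$$Q^n\prod_k(1-u_k)^{Q-1}.$$
In the original chain, the same sequence arises whenever $y_0,\dots,y_{n-1}$ occupy $n$ distinct blocks and each other block loses to $y_k$ at $\delta_k$ for every $k$. So its density there is at least
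$$Q(Q-1)\cdots(Q-n+1)\Big(1-\sum_ku_k\Big)^{Q-n}.$$
As $\sum u_k\le b^2/Q$, the ratio of the second density to the first is at least $1-O(b^4/Q)$. Hence the total variation distance between the two chains tends to 0.

By Lemmas 10 and 11(a), the values $\lambda_k=\lambda(\delta_k)$ of the fresh chain coincide whp with those of the Markov chain
$$\lambda_{k+1}=\lambda_k+\ln4+2\chi_k+2\ln(1+z),$$
where $\chi_k$ has the law of Lemma 10 at $\lambda_k$. Its increments lie in $[1,2]$. Their conditional mean is $\ln4+7/(2\lambda_k)$ and their conditional variance is $2/\lambda_k$, both up to $O(\lambda_k^{-3/2})$.

By Taylor's formula, $\Phi(\lambda_{k+1})-\Phi(\lambda_k)$ has conditional mean $1$ and conditional variance $2/(\lambda_k\ln^24)$, with errors of the same order. Since $\lambda_k\ge a+k$, these errors have sum $o(1)$. Thus $\Phi(b)-\Phi(a)-n$ is within $O(1)$ of a stopped martingale with bounded increments and predictable variation
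$$\frac2{\ln^24}\sum_{k<n}\frac1{\lambda_k}+o(1).$$
Likewise $\ln\lambda_{k+1}-\ln\lambda_k$ has conditional mean $(\ln4)/\lambda_k+O(\lambda_k^{-2})$ and second moment $O(\lambda_k^{-2})$. So
$$\ln4\cdot\sum_{k<n}1/\lambda_k-\ln(b/a)\to0\quad\text{in probability.}$$
The martingale central limit theorem [8, Corollary 3.1] gives the result. □

To return to the HMM we use Sakhanenko's theorem [13]. *Let $\zeta_1,\dots,\zeta_k$ be independent and centred, with $\alpha\,\mathbb E|\zeta_i|^3e^{\alpha|\zeta_i|}\le\mathbb E\zeta_i^2$ for some $\alpha>0$. They can be coupled with independent centred Gaussian variables of the same variances so that the largest difference $\Delta$ between corresponding partial sums satisfies $\mathbb Ee^{c\alpha\Delta}\le1+\alpha(\sum\mathbb E\zeta_i^2)^{1/2}$, with an absolute constant $c$.*

**Lemma 13** *Assume (H1) and (H2). Let $a\to\infty$ and $\eta=\Lambda^{-4}$. The observations and $B$ can be coupled so that whp, for all $\delta(a)\le\delta\le\Lambda^{-20}$,*
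$$(1-C\eta)\,V\big((1-\eta)\delta\big)\le U(\delta)\le(1+C\eta)\,V\big((1+\eta)\delta\big).$$

**Proof.** Fix $q$ in the cheapest component with $\sigma_q=1$, and write $S=S^q$. By aperiodicity, $S^{q'}$ is within $C$ of $S$ for every $q'$ of this component. By (2), a piece in another component contributes at most $C\Lambda$ to (3). With (4) we get, uniformly for $0<\delta\le1$,
$$F(\gamma-\delta)=\max_{0\le s\le t\le N}\big(S(s,t)-\delta(t-s)\big)+O(\Lambda). \tag{13}$$

Let $m$ be a power of 2 in $[\Lambda^{18},2\Lambda^{18})$. Let $\zeta_i$ be $S((i-1)m,im)$ minus its mean. For $s,t$ multiples of $m$, consider $S(s,t)$ minus the sum of the $\zeta_i$ inside $[s,t]$. It has bounded mean. By Lemma 3(a), it changes by at most $C$ when all $m$ letters of one $\zeta_i$ are changed. By the bounded differences inequality, whp it is $O(\sqrt{\Lambda(t-s)/m})$ for all such $s,t$.

The $\zeta_i$ satisfy $\mathbb Ee^{y\zeta_i}\le e^{Cmy^2}$ and have standard deviation $s_m=\sqrt m+O(1)$. So Sakhanenko's theorem applies with $\alpha=c/\sqrt m$. Whp, $\zeta_1+\dots+\zeta_k$ is within $C\Lambda\sqrt m$ of $(s_m/\sqrt m)B(km)$ for all $k\le N/m$.

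Whp also $|B(t)-B(s)|\le C\sqrt{\Lambda(t-s+1)}$ on $[0,N]$. We use this bound to remove the factor $s_m/\sqrt m$, and use it together with (2) to round $s,t$ to multiples of $m$. The result is
$$|S(s,t)-(B(t)-B(s))|\le C\sqrt{\Lambda(t-s)/m}+C\Lambda\sqrt m\qquad(0\le s\le t\le N).$$
Since $\sqrt{t-s}\le\delta(t-s)+1/\delta$, the right side is at most $\frac12\eta^2\big(\delta(t-s)+1/\delta\big)$ when $\delta\le3\Lambda^{-20}$. By (13),
$$G\big((1+\eta^2)\delta\big)-\eta^2/\delta\le F(\gamma-\delta)\le G\big((1-\eta^2)\delta\big)+\eta^2/\delta .$$

Apply Proposition 8 with $a/2$ in place of $a$. It shows that $F(\gamma-\delta)$ and $\delta\,\ell(\gamma-\delta)$ both have order $\lambda/\delta$. Hence
$$G(\delta)=(1+O(\eta^2))\,F(\gamma-\delta)\qquad\text{for }\delta(a)/2\le\delta\le2\Lambda^{-20}.$$
Both functions are convex in $\delta$, and their difference quotients with step $\eta\delta$ differ by $O(\eta\,\ell(\gamma-\delta))$. Therefore
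$$(1-C\eta)\,\ell_B\big((1+\eta)\delta\big)\le\ell(\gamma-\delta)\le(1+C\eta)\,\ell_B\big((1-\eta)\delta\big).$$
We substitute these estimates in $U=\delta+F/\ell$. □

**Theorem 14** *Assume (H1) and (H2). For each fixed $\varepsilon_0\ge\gamma$,*
$$\frac{K_N-\log_4N+\dfrac7{8\ln^22}\,\ln\ln N}{\sqrt{\ln\ln N}}\ \Longrightarrow\ \mathcal N\Big(0,\frac1{4\ln^32}\Big).$$

**Proof.** Put
$$a_1=(\ln\ln\Lambda)^3,\qquad a_2=(\ln\Lambda)^3,\qquad a_3=\lambda(\Lambda^{-20})=\Lambda-40\ln\Lambda .$$
For large $N$, both $(a_1,a_2)$ and $(a_2,a_3)$ satisfy (10). Let $(a,b)$ be one of these pairs, and let $n$ be the number of steps that $U$ needs to go from $\delta(a)$ to at least $\delta(b)$.

Let $\delta_k$ be the orbit of $\delta(a)$ under $U$. Let $\delta_k^\pm$ be the orbits of $(1\pm\eta)\delta(a)$ under $(1\pm\Lambda^{-3})V$. Lemma 13 and the monotonicity of $V$ give, by induction on $k\le n$,
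$$\delta_k^-\le(1-\eta)\delta_k,\qquad(1+\eta)\delta_k\le\delta_k^+ .$$
So $n$ lies between the passage times of these two orbits. Proposition 12 applies to both, with $a$ changed by $o(1)$, and gives the same limit. Hence its conclusion also holds for $n$.

We now cut the range of charges by Proposition 2(b) into five parts.

1. From $\varepsilon_0$ to $\gamma-\delta(a_1)$, there are $O(a_1)$ steps whp, by (7).
2. From $\delta(a_1)$ to $\delta(a_2)$, there are $\Phi(a_2)-\Phi(a_1)$ steps, with fluctuations of order $\sqrt{\ln a_2}$.
3. From $\delta(a_2)$ to $\delta(a_3)$, there are $\Phi(a_3)-\Phi(a_2)$ steps, with asymptotically Gaussian fluctuations of variance $(2/\ln^34)\ln(a_3/a_2)\sim(2/\ln^34)\ln\Lambda$.
4. From $\delta(a_3)=\Lambda^{-20}$ to $\delta_*$, there are $20\log_2\Lambda+O(1)$ steps whp. This follows from (8), whose sum now has $O(\ln\Lambda)$ terms, each $O(\Lambda^{-1/6})$.
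5. From $\gamma-\delta_*$ to $w$, there are $\log^*N+O(1)$ steps whp, by Theorem 6.

The quantities $a_1$, $\Phi(a_1)$, $\sqrt{\ln a_2}$ and $\log^*N$ are all $o(\sqrt{\ln\Lambda})$. The remaining deterministic terms add up to
$$\Phi(a_3)+20\log_2\Lambda=\log_4N-\frac7{2\ln^24}\ln\Lambda+o(1).$$
Since $\ln4=2\ln2$, this is the statement. □

## 7 Conclusions

On independent, identically distributed letters from a finite alphabet, and under (H1), the number of runs of IDP changes abruptly at the initial value $\gamma$. Between $\mu$ and $\gamma$ it is an iterated logarithm. From $\gamma$ upwards it is $\log_4N$ to first order, so the logarithmic order of the worst-case bounds for integer costs is attained on typical inputs. Under (H2) the next term and the fluctuations are universal as well.

The value $\mu$ is a minimum cycle mean and can be computed from the model alone. Starting at $\mu+(\ln N)^{-1/2}$ therefore gives a bounded number of runs with high probability, without knowledge of the law of the letters, whenever $\mu<\gamma$. The bound itself depends on the model and on that law.

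The results are asymptotic and do not predict the count for short utterances. We have not proved the limit law when (H2) fails. Nor have we treated fixed initial values $\varepsilon_0\le\mu$, dependent observations or continuous emissions. For the one-state problem there are also direct linear-time algorithms [3], which do not iterate.
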